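# Planning with Refined Binary Possibilistic Utility: Undecidability when repetitions are counted

Claude

*Autonomous unpublished manuscript*

## Abstract

The refined binary possibilistic utility (RPU) of Weng (2005) compares, rank by rank, the trajectories leading to the best and to the worst consequence. We ask whether RPU-optimal strategies can be computed in finite, fully observable decision processes that have no cycle of fully possible transitions.

When repeated degrees and trajectories are counted, optimal strategies exist. Yet with three possibility degrees and two consequences, it is undecidable whether a first action is optimal, and one such process has no computable optimal strategy. The first $k$ ranks can be optimized in time $4^k$ times a polynomial. With the scale as part of the input, the Exponential Time Hypothesis excludes a factor $2^{o(k)}$. For the two complete RPU orders, the first-action problem is $\Delta_2^p$-complete in decision trees.

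When repetitions are deleted instead, the first-action problem for these two orders is $\mathrm{EXP}^{\mathrm{NP}}$-complete in general processes, again with the scale as part of the input.

## 1 INTRODUCTION

Possibilistic decision theory needs only a finite ordinal scale, and its usual criteria are easy to optimize. Optimistic and pessimistic utilities, and the binary possibilistic utility (PU) of Giang and Shenoy (2001) which unifies them, all admit dynamic programming (Sabbadin (1999); Perny et al. (2005)). Their weakness is that they leave many ties.

Fargier and Sabbadin (2003) refined the first two criteria with leximin and leximax comparisons. Ben Amor et al. (2017, 2019) extended these refinements to sequential problems, where dynamic programming still applies, using truncated values in the stationary case. Fargier et al. (2011) classified the main possibilistic criteria in decision trees. The hardest ones in their study, the Choquet integrals, lead to NP-complete problems.

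These results do not cover the refinement of PU proposed by Weng (2005). RPU keeps one sorted list of good trajectories and one of bad trajectories, and it reads the two lists in alternation. Weng expected it to be dynamically consistent and left this point open. A small example will show that it is not. We then address a question which, to our knowledge, has not been raised: can an RPU-optimal strategy be computed at all?

When repetitions are counted, the answer is no, even with three possibility degrees. Reading the lists in alternation amounts to solving a constrained optimization problem at each level of plausibility, and this is enough to test a counter for zero. In contrast with the undecidability of probabilistic planning (Madani et al. (2003)), neither hidden states nor numerical weights are involved. We also give an algorithm for any finite number of ranks, and we treat the version of RPU in which repetitions are deleted.

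Section 2 recalls RPU and defines the planning problem. Section 3 presents the algorithm, and Section 4 gives lower bounds in decision trees. Section 5 proves undecidability and determines how noncomputable optimal strategies can be. Section 6 deals with deleted repetitions, and Section 7 lists open questions.

## 2 REFINED BINARY POSSIBILISTIC UTILITY

Let $V$ be a finite totally ordered scale with bounds 0 and 1. A lottery $[\lambda_1/\pi_1,\ldots,\lambda_m/\pi_m]$ is a list of branches, each with a nonzero degree $\lambda_i$ and leading to a consequence or to another lottery. Lotteries are normalized: some $\lambda_i$ equals 1.

A basic utility assignment identifies each consequence with a lottery on the best consequence $\overline{x}$ and the worst one $\underline{x}$. This substitution does not change RPU, so we take $X=\{\overline{x},\underline{x}\}$. A *trajectory* is a path from the root to a consequence. It is *good* if it ends in $\overline{x}$ and *bad* otherwise.

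The *profile* of a path is the multiset of its degrees other than 1. We write it as a formal product, the empty product being 1. Profiles are ordered by leximin: $p>q$ if the smallest degree whose multiplicities differ occurs less often in $p$. This order is preserved by multiplication, and $\lambda p<p$ for $\lambda<1$. Every nonempty set of profiles has a greatest element, because the lexicographic order on $\mathbb{N}^d$ is a well-order. We add a least element 0.

The RPU of a lottery is the pair $\langle\alpha,\beta\rangle$, where $\alpha_1\geq\alpha_2\geq\cdots$ are the profiles of its good trajectories and $\beta_1\geq\beta_2\geq\cdots$ those of its bad trajectories. Both lists are padded with 0. We call $(\alpha_i,\beta_i)$ the $i$-th *rank*.

Two values are compared at the first rank where they differ. A greater $\alpha_i$ and a smaller $\beta_i$ are advantages. When the two conflict:

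- the pessimistic order $\succ^-$ follows $\beta_i$;
- the optimistic order $\succ^+$ follows $\alpha_i$;
- the neutral order $\succ^=$ declares the values incomparable.

These are Weng's Axioms $(A2^-)$, $(A2^+)$ and $(A2^=)$. We call the first two the *complete* orders.

Weng's paper contains two conventions on repetitions:

$(K)$ (Doubles kept) Degrees in a profile, and profiles in a list, are counted with multiplicity.
$(D)$ (Doubles deleted) Both kinds of repetition are removed.

Its formal operators delete doubles. However, its Example 2 relies on a repeated profile, and the infinitely many equivalence classes it announces cannot exist under $(D)$. We assume $(K)$ up to Section 5 and $(D)$ in Section 6.

**Example 1** *Let $\pi=[1/\overline{x}]$, $\pi'=[1/\overline{x},0.1/[1/\overline{x},1/\underline{x}]]$ and $\pi''=[1/\underline{x},0.5/[1/\underline{x}]]$. The first rank gives $\pi\succ\pi'$. But*

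$$RPU([1/\pi,1/\pi''])=\langle(1),(1,0.5)\rangle,\qquad RPU([1/\pi',1/\pi''])=\langle(1,0.1),(1,0.5,0.1)\rangle,$$

*and the second rank reverses the preference. Thus RPU violates weak independence, for all three orders and both conventions.*

A *process* $M$ has a finite set of states $S$, an initial state, and a nonempty finite set of actions in each state. An action is a normalized list $[\lambda_1/y_1,\ldots,\lambda_m/y_m]$ with $y_i\in S\cup X$. Repeated successors are only a convenience, since they can be separated by intermediate states. A *decision tree* is a process whose states form a tree. We always assume:

$(N)$ (No fully possible cycle) Every cycle contains a branch of degree less than 1.

A *history* is a finite path from the initial state. A *strategy* chooses an action after each history that ends in a state. Condition $(N)$ and normalization give two facts:

$(F1)$ Only finitely many histories have a given profile.
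$(F2)$ Every history of a strategy extends to a trajectory of that strategy with the same profile.

A strategy may have infinitely many trajectories. The $i$-th greatest good and bad profiles are still defined for every $i$, and we apply the three orders to these sequences without change. When $|V|=3$, every trajectory has a finite rank.

A strategy is *optimal* if none is strictly preferred to it. It is *$k$-optimal* if this holds when only the first $k$ ranks are compared. Our decision problem is:

FIRST. Given a process and an action of its initial state, does some optimal strategy start with this action?

Unless stated otherwise, the scale is part of the input.

## 3 OPTIMIZING THE FIRST RANKS

We first check that there is something to compute.

**Lemma 1** *Optimal strategies exist for both complete orders. There are also strategies that lexicographically maximize $\alpha$, and strategies that lexicographically minimize $\beta$.*

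**Proof.** The strategies form a product of finite sets, which is compact. We optimize one coordinate at a time. It suffices to show that each step turns the current nonempty closed set $C$ into another one, since their intersection is then nonempty.

The condition $\beta_i>q$ is witnessed by $i$ trajectories, so $\{\beta_i\leq q\}$ is closed. The sets $C\cap\{\beta_i\leq q\}$, for $q\in\beta_i(C)$, are nested and nonempty. Their intersection is the set of minimizers, which is therefore nonempty and closed.

When we reach $\alpha_i$, the terms $\alpha_1,\ldots,\alpha_{i-1}$ are constant on $C$. Let $p$ be the greatest value of $\alpha_i$ on $C$. If $p=0$, all of $C$ is retained. Otherwise a strategy of $C$ is a maximizer if and only if it has more good trajectories of profile $p$ than there are occurrences of $p$ among $\alpha_1,\ldots,\alpha_{i-1}$. By $(F1)$, this condition is closed. ∎

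A *$k$-list* is a nonincreasing $k$-tuple of profiles, padded with 0. We order $k$-lists lexicographically. To *merge* lists is to keep the $k$ greatest entries of their multiset union.

Merging is nondecreasing in each argument. Indeed, the order of two finite multisets is decided by the greatest profile whose multiplicities differ, and truncation is nondecreasing. Multiplication by a profile is also nondecreasing.

Each list taken alone can therefore be optimized by value iteration, in the spirit of the truncated algorithms of Ben Amor et al. (2017).

**Lemma 2** *In time polynomial in $k+|M|$, one can compute a stationary strategy $\sigma^+$ maximizing $(\alpha_1,\ldots,\alpha_k)$ from every state, a stationary strategy $\sigma^-$ minimizing $(\beta_1,\ldots,\beta_k)$ from every state, and the corresponding lists $v^+(s)$ and $v^-(s)$.*

**Proof.** Give the list $(1)$ to the consequence being counted and the zero list to the other. Let $(Fv)(s)$ be the best, over the actions of $s$, of the merge of the lists $\lambda_i v(y_i)$. The operator $F$ is nondecreasing. By Lemma 1 and the monotonicity of merging, the optimal lists form a fixed point.

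Let $v$ be any fixed point. Let $r_1>\cdots>r_N$ be its distinct nonzero entries, so that $N\leq k|S|$, and put $r_{N+1}=0$. The iterates $v^h=F^h(0)$ are nondecreasing and at most $v$. We claim that for $h\geq n|S|$, the lists $v^h(s)$ and $v(s)$ have the same entries greater than $r_{n+1}$, in every state $s$. For $n=0$, neither has such entries.

Assume the claim for $n<N$, and let $r=r_{n+1}$. Discarding the entries below $r$ is nondecreasing and commutes with merging. So the entries $\geq r$ of $(Fw)(s)$ depend only on the entries $\geq r$ of $w$ after branches of degree 1, and on its entries $>r$ after other branches.

By $(N)$, we may use induction on the longest path of degree 1 leaving a state. It shows that after $|S|$ more iterations the entries $\geq r$ agree. As $v^h\leq v$, no entry of $v^h$ then lies strictly between $r_{n+2}$ and $r$. This proves the claim.

Thus the fixed point is unique and equals $v^{k|S|^2}$. Choose in each state an action attaining it. Uniqueness, applied to the process restricted to these actions, shows that this stationary strategy has value $v$. ∎

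To combine the two lists, we observe that they interact only at a small number of profiles.

**Lemma 3** *Let $\alpha^0,\beta^0$ be $(k-1)$-lists. In time $4^k$ times a polynomial in $k$ and the input size, one can compute a set of candidate strategies, with their first $k$ ranks, having the following property. For every strategy whose first $k-1$ ranks are $\langle\alpha^0,\beta^0\rangle$, some candidate is at least as good on the first $k$ ranks.*

**Proof.** Let $R$ consist of 1 and all products $\lambda r$, where $\lambda\in V\setminus\{0\}$ and $r$ is a nonzero entry of $\alpha^0$ or $\beta^0$. Let $\sigma$ have the given first ranks, and put $\theta=\max(\alpha_k,\beta_k)$.

Every history of $\sigma$ with profile at least $\theta$ has its profile in $R$. To see this when the profile is not 1, cut the history before its last branch of degree less than 1. The prefix has a profile $r>\theta$. By $(F2)$, $r$ is the profile of a trajectory, so it occurs in $\alpha^0$ or $\beta^0$. In particular $\theta\in R\cup\{0\}$, and we can try all its possible values.

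Case 1: $\theta=\alpha_k$. Call a strategy *regular* if its histories of profile at least $\theta$ have profiles in $R$, and it follows $\sigma^-$ from the first time the profile leaves $R$. Switching to $\sigma^-$ at these times makes $\sigma$ regular. By $(F1)$ there are finitely many switches, and they affect only profiles below $\theta$. Hence the good $k$-list is unchanged and the bad $k$-list does not increase.

The *signature* of a set of trajectories is the $k$-list of its good profiles that are at least $\theta$. It is *admissible* if its entries greater than $\theta$ form a submultiset of $\alpha^0$. There are at most $2^{k-1}(k+1)$ admissible signatures, including that of $\sigma$. Signatures combine by merging, and the parts of a set with admissible signature have admissible signatures.

For each $(s,r)\in S\times R$ and each admissible signature, we compute the least bad $k$-list of a regular continuation from state $s$ at profile $r$ with that signature, if one exists. A branch $\lambda/y$ is treated as follows:

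- if $y\in X$, it contributes one trajectory;
- if $y\in S$ and $\lambda r\in R$, it contributes an entry of the table of $(y,\lambda r)$;
- if $y\in S$ and $\lambda r\notin R$, it contributes the zero signature and the bad list $\lambda r\,v^-(y)$.

Actions having a branch with $\lambda r\notin R$ and $\lambda r\geq\theta$ are discarded. We combine the branches one at a time, trying all pairs of signatures. This recursion is acyclic by $(N)$, and it is correct because merging is monotone.

At the initial state with profile 1, we keep the entries whose signature has $k$ nonzero terms, or all entries if $\theta=0$. Their first $k$ ranks are known, and pointers in the tables describe the corresponding strategies. One of them has the same good $k$-list as $\sigma$ and a bad $k$-list that is no greater. It is at least as good as $\sigma$ in all three orders.

Case 2: $\theta=\beta_k$. Exchange good and bad trajectories, use $\sigma^+$, and maximize the good list for each signature.

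Each table operation tries at most $4^k(k+1)^2$ pairs, and there are polynomially many operations. ∎

**Theorem 1** *Under $(K)$ and $(N)$, for each of the three orders, an optimal strategy exists. A $k$-optimal strategy and its first $k$ ranks can be computed in time $4^k(k+|M|)^{O(1)}$.*

**Proof.** For a complete order, existence is Lemma 1. Given the optimal first $j-1$ ranks, the best candidate of Lemma 3 is $j$-optimal. We repeat this for $j=1,\ldots,k$. Each round lengthens profiles by at most $2+k|S|^2$ factors, so their sizes remain polynomial.

Finally, $\succ^=$ is contained in $\succ^-$. A strategy that is optimal or $k$-optimal for the pessimistic order is therefore also so for the neutral one. ∎

## 4 LIMITATIONS IN DECISION TREES

Two lemmas will serve in this section and the next. Suppose that all trajectory profiles belong to a sequence $r_0>r_1>\cdots$. Trajectories of profile $r_n$ are said to be at *level* $n$. Let $a_n$ and $b_n$ be the numbers of good and bad trajectories of a strategy at that level.

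The first lemma says that, as long as the two lists coincide, RPU seeks a small $b_n$ under the constraint $a_n\geq b_n$.

**Lemma 4** *Let $\sigma,\sigma'$ satisfy $a_j=b_j=a'_j=b'_j$ for all $j<n$, and $a_n=b_n$. If $a'_n<b'_n$ or $b'_n>b_n$, then $\sigma\succ^-\sigma'$.*

**Proof.** Put $N=\sum_{j<n}a_j$ and $t=\min(a_n,a'_n)$. Either hypothesis gives $b'_n>t$. So the first $N+t$ ranks agree, and $\beta'_i=r_n$ for $i=N+t+1$.

Case 1: $t=a_n$. Then $\beta_i<r_n=\beta'_i$.

Case 2: $t=a'_n<a_n$. Then $\beta_i=\beta'_i$ and $\alpha_i=r_n>\alpha'_i$. ∎

The second lemma lets us work with the pessimistic order alone.

**Lemma 5** *Suppose the initial state has no incoming branch. Duplicate every branch leading to a consequence, then add one branch $1/\overline{x}$ to each initial action. In the new process, all three orders rank strategies as $\succ^-$ did in the old one.*

**Proof.** With $\alpha_0=1$, the new ranks $2i-1$ and $2i$ are $(\alpha_{i-1},\beta_i)$ and $(\alpha_i,\beta_i)$. Each rank brings only one new coordinate, so no conflict arises at the first difference. The coordinates appear in the order $\beta_1,\alpha_1,\beta_2,\alpha_2,\ldots$ ∎

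The Exponential Time Hypothesis (ETH) implies that 3-SAT with $n$ variables and $m$ clauses cannot be solved in time $2^{o(n+m)}$ (Impagliazzo et al. (2001)).

**Theorem 2** *Under $(K)$, the following hold in decision trees.*

1. *FIRST is $\Delta_2^p$-hard for all three orders, even if $|V|=3$. It is $\Delta_2^p$-complete for the complete orders.*
2. *Under ETH, with $V$ part of the input, a $k$-optimal strategy cannot be computed in time $2^{o(k)}|M|^{O(1)}$, for any of the three orders.*

**Proof.** Deciding the value of a given variable $z_l$ in the lexicographically least solution of a satisfiable 3-SAT instance is $\Delta_2^p$-complete (Krentel (1988)).

Write $E$ for the relation "exactly one of three literals is true" (Schaefer (1978)). A clause $x\vee y\vee z$ holds if and only if new variables $e_1,\ldots,e_4$ can satisfy $E(\neg x,e_1,e_2)$, $E(e_2,y,e_3)$ and $E(e_3,e_4,\neg z)$. This replacement has linear size, and we put the new variables last. We may thus consider $m$ constraints of type $E$ on variables $z_1,\ldots,z_n$.

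We build compound lotteries with levels $0,\ldots,m+n$:

- $L$ has one bad trajectory at each level $1,\ldots,m$.
- For $e\in\{0,1\}$, $L_{i,e}$ has two good trajectories and one bad trajectory at level $j\leq m$ for each literal of constraint $j$ made true by $z_i=e$. It also has $e$ good and $e$ bad trajectories at level $m+i$.

We pad each of these lotteries with one good and one bad trajectory at every level. With $V=\{0,\tau,1\}$, each is then realized by a normalized chain of states linked by branches of degree $\tau$.

The initial state has one action for each value $e$ of $z_l$. It leads with degree 1 to $L$, to $L_{l,e}$, and, for each $i\neq l$, to a choice between $L_{i,0}$ and $L_{i,1}$. Strategies are therefore truth assignments. Let $P=n+1$, and let $w_j$ be the number of true literals in constraint $j$. Then

$$(a_0,b_0)=(P,P),\qquad (a_j,b_j)=(P+2w_j,\;P+1+w_j),\qquad a_{m+i}=b_{m+i}=P+z_i.$$

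A solution has equal counts at every level. It beats any non-solution by Lemma 4, applied at the first violated constraint. By the same lemma, the least solution beats all other solutions. Lemma 5 then gives hardness for all three orders.

For a complete order, the value of a strategy in a tree can be encoded as a binary word of polynomial length, so that preference is the lexicographic order of words. Binary search with an NP oracle finds the optimum with and without the prescribed first action. This proves the first statement.

For the second, take a scale whose nonzero degrees are $1=r_0>\cdots>r_{m+n}$. Each of the lotteries $L$ and $L_{i,e}$ is now a single list of branches, and padding is needed only at level 0. Every strategy has $O(n+m)$ trajectories, also after Lemma 5. So for some $k=O(n+m)$, a $k$-optimal strategy is optimal, and it is a solution whenever one exists. ∎

## 5 UNDECIDABILITY

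In this section the constructions use $V=\{0,\tau,1\}$, and level $n$ corresponds to profile $\tau^n$.

A *counter machine* has finitely many control states and finitely many counters, initially zero. Each control state carries one instruction:

- an *increment* of a counter, followed by a given state;
- a *test* of a counter, which decrements it and goes to one state if it is positive, and goes to another state if it is zero;
- a *jump* to a state freely chosen in a given nonempty set. A jump with one target is an *idle* step.

All runs are infinite. Let $Z(\rho)$ be the set of pairs (step, counter) at which a test of run $\rho$ finds zero. We call $\rho$ *least* if $Z(\rho)\subseteq Z(\rho')$ for every run $\rho'$.

We shall store a counter in the number of equally plausible histories that end in a given state. Optimization will force a decrement whenever one is possible. Obtaining zero tests from forced moves is an idea familiar from Petri nets under maximal firing (Burkhard (1983)).

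**Lemma 6** *Given a counter machine that has a least run, one can construct a process with $|V|=3$, satisfying $(N)$, whose optimal strategies are exactly those that simulate a least run. This holds for all three orders. A run and a strategy simulating it can be computed from each other.*

**Proof.** Number the counters $0,\ldots,c-1$, with $c\geq2$. Using idle steps, stretch each instruction into a block of $c$ steps. An instruction on counter $i$ takes position $i$ in its block, and a jump takes position 0. Least runs are preserved, and step $n$ can now use only counter $n\bmod c$. By copying the initial state, we may assume it is never revisited.

Write $(a,b;y_1,\ldots,y_j)$ for the action with $a$ branches $1/\overline{x}$, $b$ branches $1/\underline{x}$, and branches $\tau/y_1,\ldots,\tau/y_j$. The states of the process are the control states and the *token states* $I,T_0,\ldots,T_{c-1}$. Table 1 gives their actions.

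Table 1: Actions of the simulating process

| State | Actions |
|---|---|
| jump | $(1,1;q,I)$ for each target $q$ |
| increment, then $q$ | $(1,1;q,T_1)$ |
| test, then $q$ if positive and $q'$ if zero | *yes*: $(4,3;q,I)$; *no*: $(2,2;q',I)$ |
| $I$ | $(3,3;I)$ |
| $T_j$ with $j\neq0$ | $(3,3;T_{(j+1)\bmod c})$ |
| $T_0$ | *stay*: $(3,3;T_1)$; *leave*: $(0,1;I)$ |

All actions are normalized and $(N)$ holds. Under any strategy, level $n$ contains one history ending in a control state and exactly $n$ histories ending in token states. We call the latter *tokens*. If $\ell$ tokens choose *leave*, the counts at level $n$ are those of Table 2.

Table 2: Counts at level $n$

| Control action | $b_n$ | $a_n-b_n$ |
|---|---|---|
| jump or increment | $3n+1-2\ell$ | $-\ell$ |
| *yes* | $3n+3-2\ell$ | $1-\ell$ |
| *no* | $3n+2-2\ell$ | $-\ell$ |

Call level $n$ *correct* in the following situations:

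- the instruction is a jump or an increment, and $\ell=0$;
- it is a test, the action is *yes*, and $\ell=1$;
- it is a test, the action is *no*, and no token is in $T_0$.

A token created by an increment at step $j$ is in $T_0$ exactly at the later levels congruent to $j$ modulo $c$, until it leaves. So if all levels before $n$ are correct, they describe the first $n$ steps of a run, and the number of tokens in $T_0$ at level $n$ is the value of counter $n\bmod c$.

A strategy *simulates* a run if all its levels are correct. The run can be read from the control histories. Conversely, a run determines such a strategy if we always let the oldest eligible token leave and use default actions on unreached histories. At a correct level,

$$a_n=b_n=3n+1+z_n,\qquad(1)$$

where $z_n=1$ if step $n$ finds a zero, and $z_n=0$ otherwise. Hence all strategies simulating least runs have the same value.

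Let $\sigma$ be one of them, with indicators $z_n$. Let $\sigma'$ be a strategy that does not simulate a least run. There is a first level $n$ at which $\sigma'$ either is incorrect or correctly finds a zero although $z_n=0$. Its earlier levels are the beginning of some run $\rho'$. As the run of $\sigma$ is least, the two runs find the same zeros before step $n$. By (1), $a_j=b_j=a'_j=b'_j$ for $j<n$.

If $a'_n<b'_n$, Lemma 4 applies. Otherwise Table 2 leaves three cases.

Case 1: $\sigma'$ plays *yes* with $\ell=0$. Then $b'_n=3n+3>b_n$.

Case 2: $\sigma'$ correctly finds a zero, and $z_n=0$. Then $b'_n=3n+2>b_n$.

Case 3: $\sigma'$ plays *no* with $\ell=0$, although the counter is positive. Then $\rho'$ finds no zero at step $n$, so $z_n=0$. Again $b'_n=3n+2>b_n$.

In all cases $\sigma\succ^-\sigma'$. Lemma 5 extends the result to the three orders. ∎

We can now state the main result.

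**Theorem 3** *Under $(K)$ and $(N)$, for each of the three orders, FIRST is $\Pi_1^0$-hard, hence undecidable, even if $|V|=3$. On these instances no algorithm always returns an optimal first action. For the complete orders and arbitrary $V$, FIRST is $\Pi_1^0$-complete.*

**Proof.** Deterministic counter machines simulate Turing machines (Minsky (1967)). Consider such machines with two final states $f_1$ and $f_2$. Reaching $f_1$ is a $\Sigma_1^0$-complete property, and no decidable set separates the machines reaching $f_1$ from those reaching $f_2$.

Given such a machine, build a new one whose first instruction jumps to one of two copies of it. In copy $i$, state $f_i$ forever tests a new counter, which is always zero. The other final state idles forever.

The new machine has two runs. They find the same zeros unless some $f_i$ is reached, in which case the run of copy $i$ finds additional ones. So a least run exists. By Lemma 6, the initial action leading to copy $i$ is optimal if and only if the given machine never reaches $f_i$. This proves hardness. An algorithm returning an optimal first action would separate the two sets of machines, so none exists.

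For the upper bound, force the prescribed action by adding a new initial state. For a complete order, the action is optimal if and only if the original and the forced process have the same optimal first $k$ ranks for every $k$. Each of these comparisons is decidable by Theorem 1. ∎

The phenomenon can also be stated with finite lotteries only. Unfold the process above and delete the branches of degree $\tau$ leaving level $h$. This gives a normalized decision tree, to which the proof of Lemma 6 applies for steps $0,\ldots,h$. The action leading to copy 1 is optimal for every $h$ if $f_1$ is never reached, and for no sufficiently large $h$ otherwise. So it is also undecidable whether an action is optimal at all large finite horizons.

We next show that optimal strategies can be noncomputable in one fixed process. A set of infinite sequences is *effectively closed* if it consists of the sequences that avoid a computably enumerable set of prefixes. We view strategies as sequences by enumerating the histories.

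**Theorem 4** *Assume $(K)$ and $(N)$.*

1. *For a complete order, the optimal strategies of any process form a nonempty effectively closed set.*
2. *For every nonempty effectively closed $P\subseteq\{0,1\}^{\mathbb{N}}$, there is a process with $|V|=3$ such that, for all three orders, every optimal strategy uniformly computes a member of $P$, and every member of $P$ uniformly computes an optimal strategy.*

*In particular, some process with $|V|=3$ has no computable optimal strategy.*

**Proof.** For the first statement, the optimal value $\langle\alpha^*,\beta^*\rangle$ is computable rank by rank (Theorem 1). A strategy is optimal if and only if, for every $i$, it satisfies $\beta_i\leq\beta_i^*$ and has distinct good trajectories whose profiles are the nonzero terms among $\alpha_1^*,\ldots,\alpha_i^*$. A violation of the first condition is witnessed by finitely many trajectories. The second can be checked from finitely many choices, since $(N)$ bounds the length of a history with a given profile.

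For the second statement, take a deterministic counter machine $\mathcal{A}$ with an extra instruction that reads the next bit of an infinite input. By Minsky's simulation, we can choose $\mathcal{A}$ to halt on the inputs outside $P$, and to run forever and read every bit on the inputs in $P$.

We simulate $\mathcal{A}$ so that all faithful nonhalting runs find the same zeros. For this we use complementary counters, as in Lipton (1976). Each counter $y$ of $\mathcal{A}$ gets a partner $\hat y$. We also add two clock counters $h,h'$ and a counter that is never incremented. To *decrement* a counter means to test it and ignore the outcome.

Round $t=1,2,\ldots$ simulates step $t$ of $\mathcal{A}$ in five stages.

1. Increment $h$ and every $\hat y$.
2. In one jump, guess the input bit if the instruction is a read, or the outcome if it is a test. Otherwise idle.
3. Spend two steps as follows. For an increment of $y$, decrement $\hat y$ and increment $y$. For a test of $y$ guessed positive, decrement $y$ and increment $\hat y$. If $\mathcal{A}$ has halted, test the unused counter twice. Otherwise idle.
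4. Move $h$ to $h'$, unit by unit, until a test finds $h=0$. For each unit spend one more step, which decrements $\hat y$ if the guess was $y=0$ and idles otherwise.
5. Move $h'$ back to $h$ in the same way. The extra step now increments $\hat y$ if the guess was $y=0$.

The duration of each stage is the same in all runs. Therefore all runs find the same zeros on $h$ and $h'$.

As long as no other zero has been found, the simulation is faithful and $y+\hat y=h=t$ after stage 1 of round $t$. Indeed, a simulated increment always succeeds, since $\hat y\geq1$. A guess that $y$ is positive finds a zero exactly when it is wrong. A guess that $y=0$ makes $t$ decrements of $\hat y=t-y$, so it also finds a zero exactly when it is wrong. When it is right, stage 5 restores $\hat y$.

Halting finds a zero as well. So the runs with only clock zeros are exactly the faithful simulations on inputs in $P$. Since $P$ is nonempty, these are the least runs. Such a run and its input can be computed from each other, and Lemma 6 gives the required process.

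Finally, the sets separating two computably inseparable enumerable sets form a nonempty effectively closed set without computable members (see Jockusch and Soare (1972)). ∎

## 6 DELETING DOUBLES

Under $(D)$, a profile is a subset of the $d=|V|-2$ intermediate degrees. A value is determined by the set $G$ of good profiles and the set $B$ of bad profiles. There are finitely many values, and planning becomes decidable. It remains provably intractable.

Our lower bound combines Krentel's argument with the encoding of computations by tilings (van Emde Boas (1997)). A tiling is checked through two independently chosen labelings, as in Bernstein et al. (2002).

**Theorem 5** *Under $(D)$, with $V$ part of the input, FIRST is $\mathrm{EXP}^{\mathrm{NP}}$-hard for all three orders, even in acyclic processes. It is $\mathrm{EXP}^{\mathrm{NP}}$-complete for the complete orders.*

**Proof.** *Upper bound.* Fix $(G,B)$. Compute the greatest set of pairs (state, current profile) in which every pair has a *safe* action. An action is safe if each of its branches leads to a pair of the set, to $\overline{x}$ with profile in $G$, or to $\underline{x}$ with profile in $B$. A strategy has all its good profiles in $G$ and all its bad profiles in $B$ exactly when it uses only safe actions.

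Thus $(G,B)$ is attained if and only if some finite tree of histories, using one safe action after each history, contains a suitable trajectory for each element of $G$ and of $B$. At most $2^{d+1}$ leaves are needed. If a pair repeats on an unbranched segment, the loop can be removed. So the tree can be taken of exponential size.

Attainability of a value with a prescribed prefix is therefore an NP query of exponential length. Prefix search finds the optimum, with and without the prescribed first action, in exponential time.

*Lower bound.* Take a deterministic exponential-time machine with a SAT oracle, and an input. Simulate it nondeterministically by guessing the oracle answers and verifying a witness for each answer "yes". Pad the sequence of answers with "no". Among the successful simulations, the true sequence is lexicographically greatest, since a first error can only replace "yes" by "no". This sequence determines the true verdict.

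The standard tableau encoding represents successful simulations by tilings of a $2^n\times2^n$ square, with $n$ polynomial and a fixed set of tiles. The constraints concern adjacent cells and the boundary, where the input is written. We arrange that the last row displays the verdict and then the answers, in increasing order of cell address. The tiles displaying "yes" in that row are called *marked*, and they occur nowhere else.

Fix a required verdict. Call a quadruple $(\gamma,\gamma',t,t')$ of two cells and two tiles *forbidden* if $\gamma=\gamma'$ and $t\neq t'$, or if placing $t$ on $\gamma$ and $t'$ on $\gamma'$ violates a constraint or the required verdict. A deterministic automaton of polynomial size, reading the two addresses in parallel, recognizes these quadruples. It only has to test equality, succession and equality with polynomially many constants.

Let $\lambda_1<\cdots<\lambda_d$ be the intermediate degrees, and identify a word $w\in\{0,1\}^d$ with the profile $\{\lambda_i:w_i=1\}$. Smaller words are greater profiles. A path writes 1 in position $i$ by a branch of degree $\lambda_i$, and writes 0 by a branch of degree 1. Positions can be written in any order. We normalize every action by adding a branch $1/\underline{x}$.

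Choose $d$ to be the length of the *constraint words* $0\gamma\gamma'tt'$. We also use *reward words* $1\gamma0\cdots0$. The initial state has one action for each verdict. This action leads with degree 1 to four acyclic components of polynomial size:

1. The first makes every word a bad profile.
2. The second makes good every word that starts with 0 and does not encode a forbidden quadruple.
3. The third has exactly one history writing each cell $\gamma$, after which the strategy chooses a tile $f(\gamma)$. It then makes good all words $0\gamma\gamma'tt'$ with $t\neq f(\gamma)$. It also makes the reward word of $\gamma$ good if $f(\gamma)$ is marked.
4. The fourth writes $\gamma'$ in the same way and lets the strategy choose a tile $g(\gamma')$. It makes good all words $0\gamma\gamma'tt'$ with $t'\neq g(\gamma')$.

The set $B$ is the same for all strategies. So all three orders prefer the set of good words that contains the least word of the symmetric difference.

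A constraint word is missing exactly when its quadruple is forbidden, $t=f(\gamma)$ and $t'=g(\gamma')$. Hence none is missing if and only if $f=g$ is a valid tiling with the chosen verdict. This can be achieved, and constraint words precede reward words, so every optimal strategy achieves it.

The reward words then select the greatest sequence of answers. The only optimal first action is therefore the true verdict. ∎

## 7 CONCLUSION

With doubles kept, the alternation between good and bad trajectories lets a process with three possibility degrees simulate any counter machine. Optimal first actions are undecidable, and optimal strategies can be as hard to compute as members of an arbitrary nonempty effectively closed set. Deleting doubles restores decidability at a very high complexity. For applications with doubles kept, one can bound the number $k$ of ranks. The cost is then $4^k$ times a polynomial, and under ETH an exponential dependence on $k$ is unavoidable when the scale is part of the input.

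Two questions remain open. We have not determined the exact complexity of FIRST for the neutral order. We also do not know whether, under $(K)$, one can decide that a given stationary strategy is optimal, since the strategies that simulate counter machines in Section 5 use memory.
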